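# Symmetry and Detours in Temporal-Difference Learning of Predictive Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule that ignores temporal order yields a symmetrized successor representation, which can help an agent to reach new targets. We ask what the rule costs on the target for which it was trained. A greedy agent generates the transitions it learns from, so the relevant policies are those that are greedy for their own symmetrized values. Such policies always exist, but in some grid mazes none of them follows shortest paths. Nevertheless, their detours obey a bound that does not depend on the environment. For every discount factor, every mixture of forward and backward updates and every $k$, we determine the exact worst-case probability of a detour of at least $k$ steps. With a symmetric rule and discount $0.7$, more than 96% of episodes follow a shortest path in every grid maze. We also determine the worst-case mean detour to within two steps. At long horizons it grows faster for the symmetric rule than for any other fixed mixture, including mostly backward ones. The proofs read an episode backwards in time, which turns the learned values into a martingale with limited drawdown.

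# 1 Introduction

The successor representation (SR) records how often an agent expects to visit each state in the discounted future (Dayan, 1993). It is a prominent account of hippocampal place cells (Stachenfeld et al., 2017), and local plasticity rules can learn it (Fang et al., 2023). Some hippocampal synapses, however, are strengthened whichever of their two cells fires first (Mishra et al., 2016). Keck et al. (2024) modelled this with a temporal-difference (TD) rule that also learns from each transition in reverse. In their simulations, a symmetric agent learned to reach a target about as well as a classical agent, and transferred better to new targets.

The first of these findings needs an explanation. A symmetric agent evaluates a process that it never follows, so the policy improvement theorem does not apply. The closest result is Proposition 3 of Keck et al. (2024), which states that a shortest-path policy remains greedy after symmetrization. That proposition concerns an auxiliary process, which steps towards and away from the target with equal probability. The episodic rule learns a different process, because the first state of an episode has a departure but no arrival. The proposition also leaves open which other policies the agent could settle on.

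Related work does not answer this question. The backward TD rule of Blier et al. (2021) learns the ordinary SR. Comparisons between a Markov chain and its symmetrization (Gaudillière and Landim, 2014) keep the chain fixed. Feedback between sampling and values has been studied for TD with function approximation (de Farias and Van Roy, 2000), and feedback between traffic and routes for reinforced walks (Kious et al., 2021).

Here we ask how long the routes of an agent are when it acts on its own symmetrized map. We find the exact worst case over all undirected graphs. To our knowledge, no bound on these routes was previously available.

# 2 Results

## 2.1 Self-consistent policies

An agent moves on a finite, connected, undirected graph. An episode starts at a state $S_0$ drawn from a distribution $\mu$ and ends at the target $g$ after $T$ steps. We assume that $\mu$ is positive on every non-target state. Writing $d(s)$ for the distance from $s$ to $g$, the *detour* is

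$$D=T-d(S_0).$$

Fix a discount $\gamma\in(0,1)$ and weights $\alpha,\beta>0$ with $\alpha+\beta=1$. After a transition $s\to s'$, the rule of Keck et al. (2024) changes two rows of the SR matrix $M$ by

$$\begin{aligned}\delta M(s,\cdot)&=\varepsilon\alpha\,\big(e_s+\gamma M(s',\cdot)-M(s,\cdot)\big),\\ \delta M(s',\cdot)&=\varepsilon\beta\,\big(e_{s'}+\gamma M(s,\cdot)-M(s',\cdot)\big).\end{aligned}\tag{1}$$

The symmetric rule has $\alpha=\beta$. For a fixed policy that reaches the target, exactly one $M$ makes the expected change per episode vanish. The resulting value of a state is $V(s)=M(s,g)/M(g,g)$.

We call the policy *self-consistent* if it moves only to neighbours of maximal value. These policies are the rest points of the averaged learning dynamics of a greedy agent. A self-consistent policy is *strict* if the best neighbour is always unique. Self-consistent policies exist in every environment, and strict ones are locally attracting (Appendix A).

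## 2.2 Shortest paths are not always preserved

Take a five-cycle $g,x,s,y',y$ and attach a dead end of three states to $x$. The unique shortest-path policy uses the routes $s\to x\to g$ and $y'\to y\to g$. With uniform starts, the symmetric rule and $\gamma=0.9$, it produces the values

$$V(x)\approx0.7354,\qquad V(y')\approx0.7397$$

(Appendix A). An agent at $s$ therefore prefers $y'$, although $x$ is adjacent to the target.

The cause is that each arrival pulls the value of a state towards the lower value of its predecessor. A state is thus devalued when most of its visitors have travelled far. One might expect such errors to accumulate along a route and to produce long detours in large mazes.

## 2.3 Detours obey a bound that does not depend on the environment

Define

$$\Delta=\sqrt{1-4\alpha\beta\gamma^2},\quad r=\frac{1+\Delta}{2\alpha\gamma},\quad \eta=\frac12\Big(1-\frac{\alpha-\beta}{\Delta}\Big),\quad c=\gamma(1-\eta)r.\tag{2}$$

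Our main result is that, for every integer $k\ge1$,

$$\boxed{\ \sup\ \mathbb P[D\ge k]=\min\big\{1,\ (c\,r^k)^{-1/\eta}\big\}.\ }\tag{3}$$

The supremum runs over all graphs, targets, start distributions and self-consistent policies. It is unchanged if we allow only uniform starts and strict policies. Appendix C proves the upper bound, and Appendix D constructs environments that approach it.

For the symmetric rule, $\eta=\frac12$ and $c=\frac12(1+\sqrt{1-\gamma^2})$. At $\gamma=0.7$, the value used by Keck et al. (2024), the right side of (3) is about $0.227$ for $k=1$ and $0.038$ for $k=2$. Mazes on the square grid are bipartite, so their detours are even. In every such maze, whatever its size, more than 96% of episodes therefore follow a shortest path. Summing (3) shows that the mean detour is below $0.08$ steps.

## 2.4 Exact symmetry is the most costly mixture at long horizons

The same appendices determine the worst-case mean to within two steps:

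$$K-2<\sup\ \mathbb E[D]\le K,\qquad K=\frac{-\log(1-\eta)}{\log r}.\tag{4}$$

As $\gamma\to1$ with $\alpha,\beta$ fixed, three regimes appear:

$$K\sim\begin{cases}\dfrac{2\alpha\beta}{\alpha-\beta},&\alpha>\beta,\\[2ex] \dfrac{\log2}{\sqrt{2(1-\gamma)}},&\alpha=\beta,\\[2ex] \dfrac{-\log(1-\gamma)}{\log(\beta/\alpha)},&\alpha<\beta.\end{cases}\tag{5}$$

Any forward bias keeps the mean detour bounded over all environments and all horizons. A backward bias gives logarithmic growth in the horizon, and only exact symmetry gives polynomial growth. At $\gamma=0.999$, for example, $K$ is about $2.4$, $15.5$ and $10.9$ for $\alpha=0.6$, $0.5$ and $0.4$.

## 2.5 The worst starting state loses a logarithmic number of steps

With uniform starts on $n$ states, every self-consistent policy satisfies

$$\max_s\ \mathbb E[D\mid S_0=s]\le\frac{\eta\log n}{\log r}+O(1).\tag{6}$$

Here and below, implied constants depend only on $\alpha$ and $\gamma$. The bound is attained up to the $O(1)$ term in grid mazes made of one loop and one dead end. In those mazes it is attained by *every* self-consistent policy (Appendix D). Hence, for all $\alpha,\beta>0$ and every discount, some grid maze has no self-consistent shortest-path policy.

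## 2.6 Bounds during learning and after a change of target

A bound on the mean detour also holds without any convergence assumption, for a slightly modified symmetric rule. The agent keeps values $U$, with $U(g)=1$ held fixed, and initializes them to $1$. It moves greedily and, with $0<\varepsilon\le1$, updates simultaneously

$$\delta U(s)=\tfrac\varepsilon2\big(\gamma U(s')-U(s)\big),\qquad \delta U(s')=\tfrac\varepsilon2\big(\gamma\min\{U(s),U(s')\}-U(s')\big).\tag{7}$$

The minimum matters only on a step to a lower value, which never occurs at a rest point. Let $\ell\in(0,\gamma)$ solve $\gamma(\ell+1/\ell)=2-\frac\varepsilon2(1-\gamma^2)$. For every graph and every sequence of starting states, all episodes end, and their detours satisfy

$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^ND_i\le\frac{\ell}{1-\ell}\tag{8}$$

(Appendix E). For $\gamma=0.7$ and $\varepsilon=0.1$, this is less than $0.72$ steps.

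Finally, freeze the symmetric SR of a self-consistent policy and move the target to $g'\ne g$. Greedy navigation from any state $s$ then reaches $g'$ within

$$\frac{\big(d(s)+d(g')\big)\log r-\log\big((1-\gamma)\mu(g')\big)}{\log(1/\gamma)}\tag{9}$$

steps (Appendix F). In contrast, the classical SR has $M(s,g')=0$ unless the old policy can lead from $s$ through $g'$.

# 3 Discussion

Symmetric learning does not preserve shortest paths, but its mean detour is bounded independently of the maze. At moderate discounts the bound is so small that the effect would be hard to see in a learning curve. This agrees with the simulations of Keck et al. (2024). At long horizons the worst case becomes substantial, and a fixed forward bias prevents its growth.

The analysis also suggests a behavioural test. At convergence, the values of a classical agent do not depend on where trials begin, whereas those of a symmetric agent do. In the maze of Section 2.2, trials that begin in the dead end change the preference at $s$, although no route from $s$ enters the dead end.

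Our results concern tabular learning and greedy choice, and do not cover softmax policies at positive temperature. The graphs that approach (3) are not grid mazes, so the bound may be improvable on grids. We do not prove that rule (1) converges under greedy control, and we do not know whether the minimum in (7) can be dropped.

# 4 Methods

## 4.1 Traffic

A policy is *proper* if it reaches $g$ almost surely from every state. Its *traffic* $F(s,x)$ is the expected number of transitions $s\to x$ per episode. We set $\mu(g)=0$ and $F(g,\cdot)=0$. The expected number of visits to $s$ satisfies

$$f(s)=\mu(s)+\sum_uF(u,s),\qquad f(s)=\sum_xF(s,x)\ \ (s\neq g),\qquad f(g)=1.\tag{10}$$

We call $u$ a *predecessor* of $s$, and $s$ a *successor* of $u$, if $F(u,s)>0$.

## 4.2 Learned values

Define a stochastic matrix $Q$ and positive normalizers $m$ by

$$m(s)Q(s,x)=\alpha F(s,x)+\beta F(x,s).\tag{11}$$

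With $M$ held fixed, the expected sum of the updates (1) over an episode is $\varepsilon\operatorname{diag}(m)(\mathrm{Id}+\gamma QM-M)$. It vanishes exactly at $M=(\mathrm{Id}-\gamma Q)^{-1}$. Thus $V(s)=\mathbb E_s[\gamma^{\tau}]\in(0,1]$, where $\tau$ is the time at which the chain $Q$ hits $g$.

Away from $g$ we have $V=\gamma QV$, that is,

$$\alpha\sum_xF(s,x)\big(\gamma V(x)-V(s)\big)=\beta\sum_uF(u,s)\big(V(s)-\gamma V(u)\big).\tag{12}$$

Together with $V(g)=1$, this determines $V$. It also gives

$$V(s)\le\gamma\max_{x\sim s}V(x)\qquad(s\ne g),\tag{13}$$

so every greedy step strictly increases the value.

## 4.3 Constants

The numbers $r$ and $\bar r=(1-\Delta)/(2\alpha\gamma)$ are the roots of $\alpha\gamma x^2=x-\beta\gamma$. Since $\Delta^2=(\alpha-\beta)^2+4\alpha\beta(1-\gamma^2)$, we have $0<\eta<1$. Substitution gives

$$(1-\eta)r+\eta\bar r=1/\gamma.\tag{14}$$

Consequently $0<\bar r<1/\gamma<r$ and $c=1-\gamma\eta\bar r\in(0,1)$.

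To obtain (5), put $x=1-\gamma$ and $\kappa=|\alpha-\beta|$. If $\kappa=0$, then $\log r=\operatorname{arcosh}(1/\gamma)\sim\sqrt{2x}$. Otherwise $\Delta=\kappa+4\alpha\beta x/\kappa+O(x^2)$. For $\alpha>\beta$ this yields $\eta\sim2\alpha\beta x/\kappa^2$ and $\log r\sim x/\kappa$. For $\alpha<\beta$ it yields $1-\eta\sim2\alpha\beta x/\kappa^2$ and $r\to\beta/\alpha$.

# A Existence and examples

The existence proof is a fixed-point argument in the spirit of de Farias and Van Roy (2000).

**Proposition 1.** *A self-consistent policy exists. The SR of a strict one is a locally asymptotically stable rest point of the averaged greedy dynamics.*

*Proof.* Let $\mathcal F$ be the set of functions $F$, with values in $[0,1]$, on the directed edges leaving non-target states that satisfy (10). It is compact and convex, and contains the traffic of any shortest-path policy.

Each $F\in\mathcal F$ defines the policy $F(s,x)/f(s)$. The set $C$ of states from which this policy cannot reach $g$ has no outflow. Summing (10) over $C$ gives $\mu(C)=0$, so the policy is proper. For a proper policy, (10) determines the expected visits uniquely, so $F$ is its traffic. Its values $V_F$ depend continuously on $F$.

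Let $\Gamma(F)$ consist of the elements of $\mathcal F$ supported on moves that are greedy for $V_F$. This set is convex. It is nonempty because, by (13), a greedy policy reaches $g$ without repeating a state. By continuity, $\Gamma$ has a closed graph. Kakutani's theorem gives $F\in\Gamma(F)$, which is self-consistency.

Near the SR of a strict policy, the greedy policy is constant. The averaged dynamics is then affine, with matrix $-\operatorname{diag}(m)(\mathrm{Id}-\gamma Q)$. By Gershgorin's theorem, its eigenvalues have negative real parts. □

Randomization can be necessary. On the four-cycle $g,x,s,y$, both $x$ and $y$ move to $g$. If $s$ always moves to $x$, then (12) gives $V(x)<\gamma=V(y)$, and symmetrically for $y$. So no deterministic policy is self-consistent.

For the example of Section 2.2, let $\rho(v)$ be the value of $v$ divided by that of its successor. Equation (12) reads

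$$f(v)\big(\gamma/\rho(v)-1\big)=\sum_uF(u,v)\big(1-\gamma\rho(u)\big).$$

Along an unbranched route, starting from a state without predecessors, this gives $\rho_1=0.9$, $\rho_2\approx0.82192$ and $\rho_3\approx0.76693$. The stated values are

$$V(y')=\rho_1\rho_2,\qquad V(x)=\frac{\gamma}{1+\frac15\big[(1-\gamma\rho_1)+3(1-\gamma\rho_3)\big]}.$$

# B Decomposition of the learned values

Call a proper policy *level* if its moves form no directed cycle and all successors of each state $s\ne g$ have the same value, denoted $V^+(s)$. Deterministic proper policies are level. By (13), so are self-consistent policies.

For a level policy, define $A$ and $B$ recursively along the direction of travel:

$$\begin{aligned}f(s)A(s)&=(1-\eta)\mu(s)V(s)+r\sum_uF(u,s)A(u),\\ f(s)B(s)&=\eta\,\mu(s)V(s)+\bar r\sum_uF(u,s)B(u).\end{aligned}\tag{15}$$

**Lemma 1.** *For a level policy, $V=A+B$ and $0<B\le\eta V$ at all states, and $V^+=rA+\bar rB$ away from $g$.*

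*Proof.* Assume the claims for every predecessor $u$ of $s$, and recall that $V^+(u)=V(s)$. Adding the two lines of (15) gives $A(s)+B(s)=V(s)$.

Clearly $B(s)>0$. From $(1-\eta)B(u)\le\eta A(u)$ and $\bar r<r$ we get $\bar rB(u)\le\eta V^+(u)$. Hence $B(s)\le\eta V(s)$.

Finally, (14) and the quadratic equation for $r$ and $\bar r$ give

$$\begin{aligned}\alpha\gamma f(s)\big(rA(s)+\bar rB(s)\big)&=\alpha\mu(s)V(s)+\sum_uF(u,s)\big(V(s)-\beta\gamma V(u)\big)\\&=\alpha f(s)V(s)+\beta\sum_uF(u,s)\big(V(s)-\gamma V(u)\big).\end{aligned}$$

For $s\neq g$, this equals $\alpha\gamma f(s)V^+(s)$ by (12). □

Lemma 1 and (14) imply

$$(1-\eta)V\le A\le V,\qquad V/\gamma\le V^+\le rV,\qquad cV^+\le rA\le V^+.\tag{16}$$

If the policy is self-consistent, $V^+(s)$ is the largest neighbouring value. Values of neighbours then differ by a factor of at most $r$. Induction on $d$ gives $V(s)\ge r^{-d(s)}$ and $V^+(s)\ge r^{1-d(s)}$. Therefore

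$$V(s)\ge r^{-d(s)},\qquad A(s)\ge c\,r^{-d(s)}\qquad(s\ne g).\tag{17}$$

When $\alpha=\beta$, unrolling (15) from $g$ gives the identity $\mathbb E[V(S_0)\cosh(T\log r)]=1$. The hyperbolic cosine here is a Chebyshev polynomial evaluated at $1/\gamma$. These polynomials also underlie the pointwise estimate of Carne (1985) for reversible chains, which we do not need.

# C Upper bounds on detours

We use a maximal inequality for martingales with limited drawdown. Its proof adapts the transform of Azéma and Yor (1979) to discrete time. See Carraro et al. (2012) for the continuous theory and its history.

**Lemma 2.** *Let $W$ be a martingale and $Z$ an adapted nondecreasing process. Suppose that $W_0\le Z_0=1$, and that $W_j\ge(1-\eta)Z_j$ and $W_{j+1}\le Z_j$ for all $j$. Then, for $y\ge1$,*

$$\mathbb P[W_j\ge y\text{ for some }j]\le y^{-1/\eta}.$$

*Proof.* Put $p=1/\eta$ and

$$\psi(w,z)=pz^{p-1}w-(p-1)z^p,\qquad \tilde Z_j=\min\{Z_j,y\},\qquad \Psi_j=\psi(W_j,\tilde Z_j).$$

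The hypotheses give $\Psi_j\ge0$ and $\Psi_0\le1$. Since $\partial_z\psi=p(p-1)z^{p-2}(w-z)$, the function $\psi$ is nonincreasing in $z$ for $z\ge w$.

If $Z_j\ge y$, then $\tilde Z_{j+1}=\tilde Z_j$. Otherwise $W_{j+1}\le\tilde Z_j\le\tilde Z_{j+1}$. In both cases $\Psi_{j+1}\le\psi(W_{j+1},\tilde Z_j)$. As $\psi$ is affine in $w$, it follows that $\Psi$ is a supermartingale.

If $W_j\ge y$, then $Z_j\ge W_j\ge y$, so $\Psi_j\ge y^p$. The maximal inequality for nonnegative supermartingales completes the proof. □

**Theorem 1.** *Every self-consistent policy satisfies*

$$\mathbb P[D\ge k]\le(c\,r^k)^{-1/\eta},\qquad \mathbb E[r^D]\le\frac1{1-\eta},\qquad \mathbb E[D]\le K.$$

*With uniform starts it also satisfies (6).*

*Proof.* Since $f(g)=1$, an episode $s_0,\dots,s_T=g$ has probability

$$\mu(s_0)\prod_{t<T}\frac{F(s_t,s_{t+1})}{f(s_t)}=\frac{\mu(s_0)}{f(s_0)}\prod_{t<T}\frac{F(s_t,s_{t+1})}{f(s_{t+1})}.$$

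The reversed episode $X_j=S_{T-j}$ is therefore a Markov chain started at $g$. From $s$ it moves to $u$ with probability $F(u,s)/f(s)$, and to a cemetery with probability $\mu(s)/f(s)$. It enters the cemetery at time $T+1$, which is bounded by the number of states.

In the filtration of this chain, define

$$W_j=r^jA(X_j),\qquad Z_j=r^jV(X_j)\qquad(j\le T),$$

and set $Z_j=Z_T$ and $W_j=(1-\eta)Z_T$ for $j>T$. The first line of (15) says precisely that $W$ is a martingale.

For $j<T$ we have $V(X_j)=V^+(X_{j+1})$, so (16) gives $W_{j+1}\le Z_j\le Z_{j+1}$. These inequalities are immediate for $j\ge T$. Also by (16), $W_0\le Z_0=1$ and $W_j\ge(1-\eta)Z_j$. Thus Lemma 2 applies.

By (17), $W_T=r^TA(S_0)\ge c\,r^D$. Taking $y=c\,r^k$ proves the tail bound, which is trivial if $y<1$.

Again by (17), $W_{T+1}=(1-\eta)r^TV(S_0)\ge(1-\eta)r^D$. Since $\mathbb E[W_{T+1}]=W_0\le1$, the second bound follows. Jensen's inequality gives the third.

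With uniform starts, $\mathbb P[D\ge k\mid S_0=s]\le n(c\,r^k)^{-1/\eta}$. Hence

$$\mathbb E[D\mid S_0=s]\le\int_0^\infty\min\big\{1,n(c\,r^x)^{-1/\eta}\big\}\,dx=\frac{\eta\log n-\log c+\eta}{\log r}.\qquad\square$$

# D Environments that attain the bounds

In this appendix starts are uniform. Equations (12) and (15) are homogeneous in $(\mu,F,f)$, so we rescale these to make $\mu(s)=1$ for $s\ne g$. Write $b=B/V\in(0,\eta]$, so that $V^+/V=r-(r-\bar r)b$.

A *corridor* is a sequence of non-target states $x_1,\dots,x_L$ such that, for $j<L$, the state $x_j$ always moves to $x_{j+1}$ and is its only predecessor. Its visit counts are $f_j=f_1+j-1$, with $f_1\ge1$.

**Lemma 3.** *Let $\omega=\gamma\bar r<1$. Along a corridor of a level policy,*

$$b(x_j)\le\omega^{j-1}+\frac1{(1-\omega)f_j},\qquad \frac{A(x_1)}{A(x_L)}=r^{-(L-1)}\Big(\frac{f_L}{f_1}\Big)^{\eta}e^{O(1/f_1)}.$$

*Proof.* We use the subscript $j$ for evaluation at $x_j$. Divide the second line of (15) by $V_j$ and use $V_{j-1}\le\gamma V_j$. This gives $f_jb_j\le\eta+\omega f_{j-1}b_{j-1}$, and iteration proves the first claim.

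Insert $V_j=A_j/(1-b_j)$ in the first line of (15) to obtain

$$\frac{rA_{j-1}}{A_j}=1+\frac{\eta-b_j}{(1-b_j)f_{j-1}}.$$

The factor $(\eta-b_j)/(1-b_j)$ lies in $[\eta-b_j,\eta]$. The logarithm of the right side is therefore

$$\eta\log(f_j/f_{j-1})+O\big(b_j/f_{j-1}+f_{j-1}^{-2}\big).$$

By the first claim, these errors sum to $O(1/f_1)$. □

## D.1 The tail bound is exact

**Theorem 2.** *Let $k\ge1$ and $0<\phi<\min\{1,(c\,r^k)^{-1/\eta}\}$. There are graphs with uniform starts and strict self-consistent policies along which $\mathbb P[D\ge k]$ tends to $\phi$. Consequently (3) and (4) hold.*

*Proof.* Let $L$ be large and put $q=\lceil\phi L/(1-\phi)\rceil$. Build a tree rooted at $g$ from two kinds of branches:

- one path $z_{L^2},\dots,z_1,z_0=g$;
- $J$ copies of a path $x_1,\dots,x_L,g$, each with $q$ leaves attached to $x_1$.

Below, "leaf" refers only to these $Jq$ states. Consider the policy that moves towards the root. Its values do not depend on $J$, because (12) decouples over the branches. We compute them as $L\to\infty$.

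On the long path, Lemma 3 gives $b(z_i)\to0$ uniformly for $1\le i\le L$. In particular $A(z_1)\to1/r$. On the corridor $z_{L-k},\dots,z_1$, the visit counts tend to infinity and their ratio tends to $1$. Hence

$$V(z_{L-k})\sim r^{-(L-k)}.$$

On a short path, $f_1=q+1\to\infty$ and $f_1/f_L\to\phi$. Also $b(x_L)\to0$, so $A(x_L)\to1/r$ and $A(x_1)\sim\phi^{-\eta}r^{-L}$. A leaf has $b=\eta$ and value $\gamma V(x_1)$. By (15),

$$b(x_1)=\frac{\eta+q\gamma\eta\bar r}{q+1}\to1-c,\qquad\text{so}\qquad V(x_1)\sim c^{-1}\phi^{-\eta}r^{-L}.$$

Our choice of $\phi$ now gives $V(x_1)>V(z_{L-k})$ for large $L$. Let $i$ be the least index with $V(z_i)<V(x_1)$. Then $1\le i\le L-k$.

Add an edge from every leaf to $z_i$, and keep the policy. The new edges carry no traffic, so the values are unchanged. Each leaf strictly prefers $x_1$ to $z_i$. The state $z_i$ strictly prefers $z_{i-1}$, because $V(z_{i-1})\ge V(x_1)$ exceeds the value of a leaf. All remaining comparisons are between a successor and a predecessor, and by (16) these strictly favour the successor. The policy is therefore strict and self-consistent.

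An episode from a leaf takes $L+1$ steps, while the leaf is at distance at most $L-k+1$ from $g$. Leaves make up a fraction $Jq/(J(q+L)+L^2)$ of the starts. Letting $J\to\infty$ and then $L\to\infty$, this fraction tends to $\phi$.

The new edges may also give other states a detour of at least $k$. The construction thus has $\liminf\mathbb P[D\ge k]\ge\phi$, which suffices for (3). To obtain the limit $\phi$ itself, attach a suitable number of further states directly to $g$. They have no detour and change no other value.

For (4), take $k=\lfloor-\log c/\log r\rfloor$. By (2), $-\log c/\log r>K-1$, so $k>K-2$. If $k\ge1$, then (3) gives $\sup\mathbb P[D\ge k]=1$, and hence $\sup\mathbb E[D]\ge k$. If $k=0$, the latter bound is trivial. □

## D.2 Grid mazes in which every self-consistent policy makes a long detour

**Theorem 3.** *For all large $L$ there is a grid maze with $n=3L-1$ non-target states in which, under uniform starts, every self-consistent policy has a starting state whose detour is surely at least $\eta\log n/\log r-O(1)$.*

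*Proof.* Put $\Lambda=\eta\log L/\log r$ and $a=L-\lceil\Lambda/2\rceil$. Take a cycle $g=v_0,v_1,\dots,v_{2L}=g$ and attach a dead end of $L$ states at $v_a$. This is a grid maze: use the border of a $3\times(L-1)$ rectangle, with the dead end pointing outwards from a long side.

By (13), a self-consistent policy uses no edge in both directions. Induction from the tip shows that the dead end is always traversed towards $v_a$. Let $j\ge1$ be the least index for which the move $v_j\to v_{j+1}$ has positive probability. It exists because $v_{2L-1}$ moves to $g$. States of smaller index always move down the cycle. By induction, states of larger index always move up.

Suppose that $t=j-a\ge1$. We show that $t=O(1)$. Recall that $A$ and $V$ are comparable, as are the values of neighbours. We apply Lemma 3 to three corridors, omitting any that is empty.

1. Along $v_a,\dots,v_1$, the visit count starts above $L$ and so at most doubles.
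2. Along $v_{j-1},\dots,v_{a+1}$, it grows by a factor of at most $t$.
3. Along $v_{j+1},\dots,v_{2L-1}$, it starts at no more than $2$, because $v_j$ has no predecessor. It therefore grows by a factor of at least $(2L-j)/2$.

The first two corridors bound $V(v_j)$ from above, and the third bounds it from below:

$$C^{-1}(2L-j)^\eta r^{-(2L-j)}\le V(v_j)\le C\,t^\eta r^{-j}.$$

Now $r^{2(j-L)}\ge r^{2t-2}L^{-\eta}$, and $L\le(2L-j)+t\le(2L-j)(1+t)$. Hence

$$r^{2t-2}\le C^2\big(t(t+1)\big)^\eta,$$

which bounds $t$.

In every case, then, $i=\max\{j,a\}+1$ is at most $a+O(1)$, and is below $L$ for large $L$. From $v_i$ the agent surely takes $2L-i$ steps, while $d(v_i)=i$. Its detour is $2(L-i)\ge\Lambda-O(1)$. □

# E Detours during learning

We combine an optimism invariant with a potential function, as in analyses of real-time search (Korf, 1990; Efroni et al., 2019). The backward update requires exponential weights and a special weight for the occupied state.

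Put $h=\varepsilon/2$ and $w=(1-h)/(1-h\gamma\ell)\in(0,1)$. The equation for $\ell$ is equivalent to $(1-h\gamma/\ell)(1-h\gamma\ell)=(1-h)^2$. Hence

$$w=1-h+h\gamma\ell w,\qquad 1=(1-h)w+h\gamma/\ell.\tag{18}$$

**Theorem 4.** *Let $Y(x)=U(x)/\ell^{d(x)}$. Suppose that initially $Y\ge1$, and let $\Phi_0$ be the initial sum of $Y$ over non-target states. Under (7), with arbitrary starts and tie-breaking, all episodes end and*

$$\sum_{i=1}^ND_i\le\frac\ell{1-\ell}\Big(N+\frac{\Phi_0}{1-w}\Big).$$

*Proof.* We first show that $Y\ge w$ at the occupied state and $Y\ge1$ elsewhere. Assume this before a step $s\to s'$. Write $Y=Y(s)$, $Y'=Y(s')$ and

$$\nu=1+d(s')-d(s)\in\{0,1,2\},\qquad y=\min\{\ell^{1-\nu}Y,\,Y'\}.$$

Some neighbour of $s$ is closer to $g$, so greediness gives $Y'\ge\ell^{-\nu}$. Also $y\ge\ell w$. By (18),

$$Y_{\rm new}=(1-h)Y+h\gamma\ell^{\nu-1}Y'\ge1,\qquad Y'_{\rm new}=(1-h)Y'+h\gamma y\ge w,$$

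where the second update is omitted if $s'=g$. This proves the invariant. In particular, $Y\ge1$ everywhere between episodes.

Let $\Phi\ge0$ be the sum of $Y$ over non-target states, with the occupied state weighted by $w$. For a step with $s'\ne g$, (18) gives

$$\delta\Phi=Y_{\rm new}+wY'_{\rm new}-wY-Y'=h\gamma\big[w(y-\ell Y)-(1-\ell^\nu)Y'/\ell\big].$$

Since $\ell Y\ge\ell^\nu y$, we have $y-\ell Y\le(1-\ell^\nu)Y'$. Moreover $h\gamma(1/\ell-w)=1-w+hw(1-\gamma)\ge1-w$. Therefore

$$\delta\Phi\le-(1-w)(1-\ell^\nu)Y'\le-(1-w)(\ell^{-\nu}-1)\le-(1-w)\frac{1-\ell}{\ell}\,\nu.$$

For the final step into $g$, we have $\nu=0$ and $\delta\Phi=h\gamma/\ell-h\gamma\ell wY\le1-w^2$, using $Y\ge w$. Placing the agent at its starting state lowers $\Phi$ by at least $1-w$. These two changes together are at most $1-w$ per episode.

Over the first $t$ steps of an episode, the numbers $\nu$ sum to $t+d(S_t)-d(S_0)$. Since $\Phi\ge0$, the episode must end, and the sum is then $D$. Adding over episodes proves the bound. □

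# F Navigation to a new target

**Proposition 2.** *Let $\alpha=\beta$, and let $M$ be the SR of a self-consistent policy. Greedy ascent on $M(\cdot,g')$ reaches $g'\ne g$ within the number of steps in (9).*

*Proof.* Counting only the visits that the chain $Q$ makes after hitting $g$ gives $M(s,g')\ge V(s)M(g,g')$. By (11), $Q$ is reversible with respect to $m$, so

$$m(g)M(g,g')=m(g')M(g',g)\ge m(g')V(g').$$

Here $m(g)=\frac12$ and $m(g')\ge\frac12\mu(g')$. By (17),

$$M(s,g')\ge\mu(g')\,r^{-d(s)-d(g')}.$$

As in (13), each greedy step from a state other than $g'$ multiplies $M(\cdot,g')$ by at least $1/\gamma$. No entry of $M$ exceeds $1/(1-\gamma)$, and (9) follows. □
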